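# Truthful Competition on the Two-User Gaussian Interference Channel: Sum Capacity to Within Four Bits with Private Cross Gains

Claude

*Autonomous unpublished manuscript*

## Abstract

Two selfish wireless links share a flat Gaussian channel. Each knows the interference that it receives, but not the interference that it causes. When the links can only shape their power spectra, such *Bayesian interference games* are known to have very inefficient equilibria, including ones in which a link bluffs about its channel.

We show that if the links may use arbitrary codes and make one announcement each, there is an equilibrium that loses only a constant. We assume that the direct gains are public, or at least cannot be overstated. Announcements of cross gains are unrestricted and are never checked. For every $\eta>0$ we give a protocol in which, for all values of the four gains, neither link can gain more than $\eta$ by lying, by changing its code, or by doing both. Its sum rate is within $4+\eta$ bits per real channel use of the cooperative sum capacity. It needs no payments, mediator, repetition or prior distribution.

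The assumption on direct gains cannot be dropped. If they can be overstated, then every protocol with this equilibrium property achieves at most three quarters of the sum capacity, up to an additive constant, on some channels of arbitrarily large capacity.

## 1 Introduction

Devices in an unlicensed band have different owners, and each cares only about its own data rate. To share the band well, a transmitter needs to know how strongly it is heard at the other link's receiver. That number is measured by a competitor, who may prefer to misstate it.

Adlakha, Johari and Goldsmith [1] modeled this situation as a Bayesian game in which devices choose power profiles and treat interference as noise. In their static games, spreading power evenly is the only symmetric pure equilibrium. In their repeated game, an informed device bluffs in order to keep its rival out. They pointed out that an exchange of channel measurements would need incentives to be truthful, and suggested that efficient sharing calls for regulation. Noam, Leshem and Messer [2] later found better approximate equilibria for a binary choice between spreading and frequency division. These depend on the distribution of the gains.

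With complete information much more is possible. Han–Kobayashi coding [3] achieves the capacity region to within one bit [4]. Berry and Tse [5] let selfish users choose arbitrary codes. They characterized the Nash equilibrium rates to within one bit, and showed that in the linear deterministic model some equilibrium always achieves the sum capacity. Liu and Erkip [6] studied bargaining over such codes. All of these schemes are tuned to the outgoing cross gain. Kao and Sabharwal [7] showed that, in the deterministic model, even obedient transmitters that lack this gain cannot uniformly improve on time division.

We ask whether selfish users can come close to capacity when each must learn this gain from the other. In Section 2 we define a game in which the users announce their gains and then choose arbitrary codes. Our main result is that, provided direct gains cannot be overstated, this game has a truthful *ex post* equilibrium within four bits of the sum capacity. The result covers weak, mixed and strong interference with unequal direct gains. As in [5], the slack in the equilibrium condition is arbitrarily small; the four bits are a loss of efficiency only. To our knowledge, no constant-gap equilibrium result was previously known for this channel with private gains.

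Section 3 gives the proof. Each transmitter sends a decodable layer and a noise-like layer. A user who understates its interference is sent more noise, and one who overstates it has more to decode. We balance the two effects exactly by reading the layers off the tangent to a concave function. The main work is to choose this function so that the resulting codes are also nearly efficient, and are best responses for the users who send them.

In Section 4 we turn to bluffing. The equilibrium survives repetition. On the other hand, if direct gains can be overstated, then ex post equilibria must lose a quarter of the sum capacity on some channels.

Truthful reports can also be obtained by other means. Spectrum auctions use payments [8], and the repeated-game approach of [9] relies on detecting misbehavior and punishing it later. We use neither. We do borrow several ideas: the two-layer codes of [3, 4], the padding of a code with random bits from [5], and the classical use of tangent lines to elicit private information [10].

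## 2 Gaussian Interference Games with Announcements

In Section 2.1 we describe the channel and the payoffs. In Section 2.2 we add private information and state the main theorem.

### 2.1 Preliminaries

Throughout, $\{i,j\}=\{1,2\}$, logarithms are to base 2, and $x^+=\max\{x,0\}$. Receiver $i$ observes
$$
Y_i=\sqrt{S_i}\,X_i+\sqrt{J_i}\,X_j+Z_i .
$$
The inputs are real with average power at most 1, and $Z_i$ is white standard Gaussian noise. We call $S_i\ge0$ the *direct gain* and $J_i\ge0$ the *cross gain* of user $i$, and write
$$
N_i=1+S_i,\qquad T_i=1+J_i .
$$
The $K$ flat subchannels of [1] are, after scaling, $K$ uses of this channel.

A *signal* is a block length together with a distribution on input blocks that meets the power constraint. It is sent independently from block to block, and independently of the other user's signal. The entropy power of a random vector $V\in\mathbb R^\ell$ is $\mathcal E(V)=2^{2h(V)/\ell}/(2\pi e)$. Over any common multiple $\ell$ of the two block lengths, the payoff of user $i$ is
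$$
\pi_i=\frac1\ell I(X_i;Y_i)=\frac12\log\frac{\mathcal E(Y_i)}{\mathcal E(\sqrt{J_i}X_j+Z_i)} . \tag{1}
$$

This is the reliable rate of user $i$ when, as in [5], a transmitter shares randomness with its own receiver. Indeed, an outer code drawn from the signal's distribution, and known only to link $i$, achieves every rate below $\pi_i$ while producing exactly the prescribed waveform distribution. Conversely, every block code induces a signal, and Fano's inequality bounds its reliable rate by (1).

Let $R^\star$ be the sum capacity when all gains are known and the codes are designed jointly. We use three known bounds:
$$
2R^\star\le\log N_1+\log N_2, \tag{2}
$$
$$
2R^\star\le\log(N_i+J_i)+\big(\log(N_j/T_i)\big)^+,\qquad i=1,2, \tag{3}
$$
$$
2R^\star\le\log(T_1+S_1/T_2)+\log(T_2+S_2/T_1). \tag{4}
$$
Here (2) is the single-user bound. Bound (3) is the one-sided bound; see [4] for $J_i<S_j$ and [11] for $J_i\ge S_j$. Bound (4) is [4, Theorem 1]. The bounds in [4] are stated for the complex channel, which for real gains consists of two copies of ours.

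### 2.2 The Game with One Round of Announcements

User $i$ privately observes its *type* $\theta_i=(S_i,J_i)$. Each user makes a public announcement $\hat\theta_i=(\hat S_i,\hat J_i)\in[0,\infty)^2$, and then both choose signals.

**Assumption 1.** *Direct gains cannot be overstated: $\hat S_i\le S_i$. The announcement $\hat J_i$ is unrestricted.*

This is partial verifiability in the sense of [12]. It covers publicly known direct gains, as in the sequential and repeated games of [1]. It also describes a link that must demonstrate its claimed direct gain by a test transmission.

A *protocol* recommends a pair of signals for each pair of announcements. Nothing enforces the recommendation. A user *follows* the protocol if it announces its type and then sends the recommended signal. The protocol is an *ex post $\eta$-equilibrium* if, for every $(\theta_1,\theta_2)$, when user $j$ follows it, no combination of an announcement and a signal gives user $i$ more than $\eta$ above its payoff from following. This inequality holds pointwise, so it survives averaging over any prior, independent or not.

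**Theorem 1.** *Suppose Assumption 1 holds. There are explicit rates $R_i=R_i(\theta_1,\theta_2)$ such that, for all gains,*
$$
R_1+R_2\ge R^\star-4,\qquad R_i\ge\frac12\log\Big(1+\frac{S_i}{1+J_i}\Big).
$$
*For every $\eta>0$ there is a protocol that is an ex post $\eta$-equilibrium and gives each user $i$ a payoff within $\eta/2$ of $R_i$.*

The lower bound on $R_i$ is the payoff when both users spread their power and treat interference as noise. The improvement over spreading can be arbitrarily large. If all four gains equal $s$, spreading gives less than one bit in total, whereas $R_1+R_2\ge\frac12\log(1+s)-4$.

## 3 An Efficient Truthful Equilibrium

In this section we prove Theorem 1. Section 3.1 reduces the design of a signal to two numbers, and Section 3.2 chooses them. We establish equilibrium in Section 3.3 and efficiency in Section 3.4.

### 3.1 Two-Layer Signals

Let $C\ge1$ and $0\le D\le C$, and put $q=D/C$. The pair $(C,D)$ describes a signal with two layers. The first is a word from a public codebook of rate $\frac12\log C$, sent with power $1-q$. The second is white Gaussian with power $q$. For user $j$'s pair $(C_j,D_j)$, define
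$$
\Phi_j(x,J)=\min\{x+J,\ C_jx+D_jJ\},\qquad
\rho_j(S,J)=\frac12\log\frac{\Phi_j(1+S,J)}{\Phi_j(1,J)} .
$$

The next lemma shows that $\rho_j(S,J)$ bounds what a user of type $(S,J)$ can obtain against this signal. It also says when that user's own two-layer signal attains the bound.

**Lemma 2.** *Fix types $\theta_1,\theta_2$, a number $\delta>0$, and pairs with $C_i>1$ and $0\le D_i\le C_i$. Suppose that*
$$
C_i\,\Phi_j(1+q_iS_i,\,J_i)\ge\Phi_j(N_i,J_i),\qquad i=1,2. \tag{5}
$$
*Then there are signals $X_1,X_2$ such that, for $i=1,2$:*

*(a) against $X_j$, a user of any type $(S,J)$ sending any signal has payoff at most $\rho_j(S,J)+\delta$;*

*(b) against $X_j$, a user of type $\theta_i$ sending $X_i$ has payoff at least $\rho_j(S_i,J_i)-\delta$.*

The proof is a random coding argument and is given in the appendix.

### 3.2 The Protocol

We describe the protocol as a function of the announcements, omitting hats. Put
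$$
n_i=\log N_i,\qquad b_i=\log T_i,\qquad e_i=(b_i-n_i)^+,
$$
$$
\omega_i=\big(\min\{b_i,n_j\}-e_i\big)^+=\big(\min\{b_i,\ n_1,\ n_2,\ n_1+n_2-b_i\}\big)^+ .
$$
On a logarithmic scale, $\omega_i$ measures the overlap at receiver $i$ between the signal levels useful to the two links. We divide an overlap $\gamma\ge0$ into the shares
$$
\chi_i(\gamma)=\operatorname{median}\Big\{0,\ \frac{\gamma+n_i-n_j}{2},\ \gamma\Big\}.
$$
Both shares are nondecreasing in $\gamma$, and $\chi_1(\gamma)+\chi_2(\gamma)=\gamma$. Let $H_i=2^{\chi_j(\omega_i)}$.

Now fix $i$ and write $r=N_j/N_i$. For $t>0$ define
$$
m(t)=\min\{t,N_j\},\qquad A(t)=\sqrt{r\,m(t)},\qquad
B(t)=\min\Big\{\sqrt{r\,m(t)\,t/N_i},\ N_j,\ rN_j\Big\},
$$
and
$$
F_i(t)=1+\frac{S_j}{T_j}+2\Big(\frac{m(t)}{H_j}+A(t)+B(t)\Big). \tag{6}
$$
The pair of user $j$ is read off the tangent to $F_i$ at the point announced by user $i$:
$$
D_j=F_i'(T_i),\qquad C_j=F_i(T_i)-D_jJ_i . \tag{7}
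$$
All derivatives are right derivatives. The protocol recommends the signals that Lemma 2 provides for these pairs and the announced types, with $\delta=\eta/2$. We verify the hypotheses of that lemma below. The rates in Theorem 1 are
$$
R_i=\frac12\log\min\Big\{N_i,\ \frac{N_i+J_i}{\min\{T_i,\,F_i(T_i)\}}\Big\}. \tag{8}
$$
Both terms of the outer minimum are at least $(N_i+J_i)/T_i=1+S_i/T_i$. This gives the individual bound in the theorem.

**Lemma 3.** *The function $F_i$ is concave and nondecreasing. It does not depend on $J_i$, and for each $t$ it is nonincreasing in $S_i$. Moreover:*

*(a) $C_j+D_jx\ge F_i(1+x)$ for all $x\ge0$, with equality at $x=J_i$.*

*(b) $C_j>1$, $\ 0\le D_j\le C_j$, and $C_j\ge1+S_j/T_j$.*

*(c) $C_j\ge H_i$. If $H_i>1$ and $T_i\ge\max\{N_i,N_j\}$, then $C_j\ge H_iT_i/N_i$.*

*(d) Either $D_j=0$ or $C_jN_i\ge N_i+J_i$.*

*Proof.* Since $\sqrt{m(t)t}=\min\{t,\sqrt{N_jt}\}$, each of $m,A,B$ is concave, nondecreasing and nonnegative. None of them involves $J_i$, and neither does $H_j$. As $S_i$ increases, $A$ and $B$ do not increase, while $\omega_j$ and $H_j=2^{\chi_i(\omega_j)}$ do not decrease. This proves the opening claims. Part (a) is the tangent inequality.

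For $f\in\{m,A,B\}$, the intercept $f(t)-tf'(t)$ is nonnegative. For $A$ it is always at least $A(t)/2$. For $t\ge N_j$ we have $B(t)=\min\{r\sqrt t,N_j,rN_j\}$, and the intercept of $B$ is at least $B(t)/2$. Therefore
$$
C_j\ge D_j+1+\frac{S_j}{T_j}+A(T_i)+B(T_i)\,\mathbf 1\{T_i\ge N_j\}. \tag{9}
$$
This gives (b).

Part (c) follows from (b) if $H_i=1$. If $H_i>1$, then $\omega_i>0$ and
$$
H_i=\min\big\{2^{\omega_i},\ \sqrt{r\,2^{\omega_i}}\big\}.
$$
Since $2^{\omega_i}\le m(T_i)$, we get $H_i\le A(T_i)\le C_j$. Suppose also that $T_i\ge\max\{N_i,N_j\}$. Then $2^{\omega_i}=N_iN_j/T_i$, so
$$
H_iT_i/N_i=\min\{N_j,\ r\sqrt{T_i}\}.
$$
Furthermore $1<H_i\le N_j/\sqrt{T_i}$, so $r\sqrt{T_i}<rN_j$. Thus $H_iT_i/N_i=B(T_i)\le C_j$.

For (d), suppose that $D_j>0$. If $T_i<N_j$, then $A(T_i)=\sqrt{N_jT_i/N_i}\ge T_i/N_i$. If $T_i\ge N_j$, only $B$ can have positive slope, so $B(T_i)=r\sqrt{T_i}<rN_j$. Then $\sqrt{T_i}<N_j$, and hence $B(T_i)\ge T_i/N_i$. In both cases (9) gives $C_j\ge1+T_i/N_i$. ∎

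### 3.3 Equilibrium of the Protocol

We first show that each user is content to send its recommended signal.

**Lemma 4.** *The pairs (7) satisfy (5).*

*Proof.* The left side of (5) equals $\min\{C_iT_i+D_iS_i,\ Q\}$, where
$$
Q=C_j(C_i+D_iS_i)+C_iD_jJ_i .
$$
Parts (a) and (b) of Lemma 3, with the users exchanged, give
$$
C_iT_i\ge T_i+S_i=N_i+J_i,\qquad C_i+D_iS_i\ge F_j(N_i)\ge 2N_i/H_i .
$$
It remains to show that $Q\ge\min\{N_i+J_i,\ C_jN_i+D_jJ_i\}$. The following cases are exhaustive.

1. If $H_i=1$, then $Q\ge C_jN_i+D_jJ_i$.
2. Suppose $H_i>1$, and either $T_i\le N_i$ or $T_i\ge\max\{N_i,N_j\}$. Lemma 3(c) gives $C_j\ge H_i\max\{1,T_i/N_i\}$. Hence $Q\ge2\max\{N_i,T_i\}\ge N_i+J_i$.
3. Suppose $N_i<T_i<N_j$. Then $F_i(T_i)\ge2T_i/H_j$, and $C_i\ge H_j$ by Lemma 3(c). Hence
$$
Q\ge C_i(C_j+D_jJ_i)=C_iF_i(T_i)\ge2T_i\ge N_i+J_i .
$$

This proves the lemma. ∎

The protocol is therefore well defined. Next we show that the truth is an optimal announcement.

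**Lemma 5.** *Suppose user $j$ announces its type. For every announcement of user $i$ allowed by Assumption 1, the resulting pair of user $j$ satisfies $\rho_j(S_i,J_i)\le R_i$, where $R_i$ is evaluated at the true types. Equality holds for the truthful announcement.*

*Proof.* For any pair, $\Phi_j(N_i,J_i)$ is at most $N_i+J_i$ and at most $N_i\Phi_j(1,J_i)$. Thus
$$
\rho_j(S_i,J_i)\le\frac12\log\min\Big\{N_i,\ \frac{N_i+J_i}{\min\{T_i,\ C_j+D_jJ_i\}}\Big\}.
$$
Let $\hat F_i$ be the function (6) formed with $\hat S_i$ in place of $S_i$. The announcement $\hat J_i$ only selects a tangent to $\hat F_i$. Since $\hat S_i\le S_i$, Lemma 3 gives
$$
C_j+D_jJ_i\ge\hat F_i(T_i)\ge F_i(T_i).
$$
This proves the inequality.

Under the truthful announcement, $\Phi_j(1,J_i)=\min\{T_i,F_i(T_i)\}$. If $\Phi_j(N_i,J_i)=N_i+J_i$, then $\rho_j(S_i,J_i)\ge R_i$ by (8). Otherwise $D_j=0$ by Lemma 3(d). Then $\Phi_j(N_i,J_i)=C_jN_i$ and $\Phi_j(1,J_i)\le C_j$, so $\rho_j(S_i,J_i)\ge\frac12\log N_i\ge R_i$. ∎

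Now suppose user $j$ follows the protocol. By Lemmas 2(a) and 5, user $i$ obtains at most $R_i+\eta/2$, whatever it announces and sends. By Lemmas 2(b) and 5, it obtains at least $R_i-\eta/2$ by following. This proves the equilibrium statement of Theorem 1.

No threat is involved. After a lie, user $j$ sends a signal that would be within $\eta$ of optimal for it if user $i$ were following the protocol with the announced type.

### 3.4 Efficiency of the Equilibrium

Let $\gamma=\min\{\omega_1,\omega_2\}$, and define
$$
\lambda_i=\big(\min\{b_i,(n_j-b_j)^+\}-e_i\big)^+,\qquad
\tau_i=\max\{\lambda_i,\ \omega_i-\chi_i(\gamma)\}.
$$
Note that $0\le\lambda_i\le\omega_i$. We compare both the equilibrium rates and the sum capacity with the quantities $n_i-\tau_i$.

**Lemma 6.** $\ 2R_i\ge n_i-\tau_i-3$.

*Proof.* Since $N_i+J_i\ge\max\{N_i,T_i\}=N_i2^{e_i}$ and $\tau_i\ge0$, it suffices by (8) to prove
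$$
2^{-e_i}\min\{T_i,F_i(T_i)\}\le8\cdot2^{\tau_i}.
$$
By (6), $F_i(T_i)$ is at most twice the sum of the four numbers
$$
2^{(n_j-b_j)^+},\qquad m(T_i)/H_j,\qquad A(T_i),\qquad B(T_i).
$$
We show that each such number $x$ satisfies $2^{-e_i}\min\{T_i,x\}\le2^{\tau_i}$.

For the first, the left side is at most $2^{\lambda_i}$. For the second, it is at most $2^{\omega_i-\chi_i(\omega_j)}$, because $2^{-e_i}m(T_i)\le2^{\omega_i}$. Each of the last two satisfies $x\le N_j$ and $x^2\le r\,m(T_i)2^{e_i}$. For these the left side is at most
$$
\min\big\{2^{\omega_i},\sqrt{r2^{\omega_i}}\big\}\le2^{\chi_j(\omega_i)}=2^{\omega_i-\chi_i(\omega_i)}.
$$
Finally, $\chi_i(\omega_i)$ and $\chi_i(\omega_j)$ are both at least $\chi_i(\gamma)$. ∎

**Lemma 7.** $\ 2R^\star\le n_1+n_2-\tau_1-\tau_2+2$.

*Proof.* We have $\log(N_i+J_i)\le n_i+e_i+1$. Using (3) when $\omega_i>0$ and (2) when $\omega_i=0$, we obtain
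$$
2R^\star\le n_1+n_2-\max\{\omega_1,\omega_2\}+1. \tag{10}
$$
By symmetry assume $\Delta=n_1-n_2\ge0$, so that $\chi_2(x)=(x-\Delta)^+/2$.

*Case 1: $b_1,b_2<n_2$.* Here $e_i=0$, $\omega_i=b_i$ and $\lambda_i=b_i-\kappa_i$, where $\kappa_i=(b_1+b_2-n_j)^+$. Either $\kappa_1-\kappa_2=\Delta$, or $\kappa_2=0$ and $\kappa_1\le\Delta$. In both situations $\kappa_i=\chi_i(\kappa)$, where $\kappa=\kappa_1+\kappa_2$. Hence $\tau_i=b_i-\chi_i(\min\{\kappa,\gamma\})$, and
$$
\tau_1+\tau_2=b_1+b_2-\min\{\kappa,\gamma\}=\max\{\lambda_1+\lambda_2,\ \omega_1,\ \omega_2\}.
$$
Also
$$
\log(T_i+S_i/T_j)\le1+\max\{b_i,\ n_i-b_j\}=1+n_i-\lambda_j .
$$
Thus (4) gives $2R^\star\le n_1+n_2-\lambda_1-\lambda_2+2$. Together with (10), this proves the claim.

*Case 2: $\max\{b_1,b_2\}\ge n_2$.* We show that $\omega_i-\lambda_i\ge\chi_i(\gamma)$ for both users. Then $\tau_1+\tau_2=\omega_1+\omega_2-\gamma=\max\{\omega_1,\omega_2\}$, and (10) applies. The inequality is immediate if $\lambda_i=0$ or $\chi_i(\gamma)=0$, so assume that both are positive.

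For $i=1$, positivity of $\lambda_1$ forces $b_2<n_2$, and hence $b_1\ge n_2$. Then $\lambda_1=n_2-b_2-e_1$ and $\omega_1=n_2-e_1$. So $\omega_1-\lambda_1=b_2\ge\gamma\ge\chi_1(\gamma)$.

For $i=2$, we have $\gamma>\Delta$ and $\lambda_2\le n_1-b_1-e_2$. It suffices to show that $\omega_2-\lambda_2\ge\gamma-\Delta$. If $b_1\ge n_2$, this holds because $\lambda_2\le\Delta$. Otherwise $b_2\ge n_2$, so $\omega_2\ge n_2-e_2$, and $\omega_2-\lambda_2\ge b_1-\Delta\ge\gamma-\Delta$. ∎

Lemmas 6 and 7 give $2(R_1+R_2)\ge2R^\star-8$. This completes the proof of Theorem 1.

## 4 Bluffing: Repeated Games and Overstated Direct Gains

In this section we consider two further opportunities to bluff. Section 4.1 lets the users interact repeatedly, and Section 4.2 removes Assumption 1.

### 4.1 The Repeated Game

Suppose the game of Section 2.2 is played over a finite or infinite horizon. Each user maximizes a weighted average of its stage payoffs, and the two users may have different weights. The gains may be fixed or may vary, but they do not depend on the play.

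**Corollary 8.** *If Assumption 1 holds in every period, then following the protocol in every period, regardless of history, is an ex post $\eta$-equilibrium of the repeated game.*

*Proof.* The opponent's behavior in a period does not depend on earlier play. By Theorem 1, a deviation gains at most $\eta$ in each period, and hence at most $\eta$ on average. ∎

Thus even a patient user facing a myopic one has no use for a reputation in this equilibrium. Other equilibria may still be inefficient, and we do not model the entry cost of [1].

### 4.2 The Game with Unverifiable Direct Gains

Here we allow any finite exchange of public messages, possibly randomized, before the signals are chosen. Every message is available to every type. A strategy pair is an ex post $\eta$-equilibrium if, at every pair of types, no unilateral change of strategy raises a user's expected payoff by more than $\eta$.

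**Theorem 9.** *Let $s\ge1$. Suppose it is known that $J_1=J_2=s$, while each $S_i\in\{s,s^2\}$ is private. In every ex post $\eta$-equilibrium, at one of the pairs $(S_1,S_2)=(s^2,s)$ and $(s,s^2)$, the expected sum of payoffs is at most*
$$
\tfrac34R^\star+3+2\eta .
$$
*At both of these pairs, $R^\star\ge\log s$.*

*Proof.* Put $a=\frac12\log s$ and $\sigma=\frac12\log3$. The user with gain $s^2$ achieves $2a$ when it transmits alone, so $R^\star\ge2a$.

Let $k_i=\frac12\log\mathcal E(\sqrt sX_i+Z)$, where $Z$ is white standard Gaussian. By (1), every signal of user $i$ gives
$$
\pi_i\le\tfrac12\log(1+S_i+s)-k_j . \tag{11}
$$
The white Gaussian signal of power 1 gives
$$
\pi_i\ge\tfrac12\log S_i-k_j . \tag{12}
$$

When $S_i=s^2$ there is a further bound. Let $G=\sqrt sX_i+Z'$, where $Z'$ is an independent copy of the noise. Then $Y_i-\sqrt s\,G=\sqrt sX_j+Z_i-\sqrt sZ'$ has power at most $3s$. Since $I(X_i;Y_i)\le I(X_i;G)+I(X_i;Y_i\mid G)$, it follows that
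$$
\pi_i\le k_i+a+\sigma-k_j . \tag{13}
$$

Write $u_i(S_1,S_2)$ for the expected equilibrium payoffs, and $\bar k_i$ for the expectation of $k_i$ at $(s^2,s)$. User 1 can keep its messages and then send white Gaussian noise as its signal. Hence (12) and (13) give
$$
2a-\bar k_2-\eta\le u_1(s^2,s)\le\bar k_1+a+\sigma-\bar k_2 .
$$
So $\bar k_1\ge a-\sigma-\eta$, and (11) yields
$$
u_2(s^2,s)\le2\sigma+\eta . \tag{14}
$$

Next, (11) gives $\bar k_2\le2a+\sigma-u_1(s^2,s)$. At $(s,s)$, user 1 can imitate the messages of type $s^2$ and then send the white Gaussian signal. By (12),
$$
u_1(s,s)\ge a-\bar k_2-\eta\ge u_1(s^2,s)-a-\sigma-\eta .
$$
The symmetric inequality holds for user 2.

At $(s,s)$ the two receivers are statistically identical, so $\pi_1+\pi_2\le\frac1\ell I(X_1,X_2;Y_1)\le a+\sigma$. Adding the two inequalities, we obtain
$$
u_1(s^2,s)+u_2(s,s^2)\le3a+3\sigma+2\eta .
$$
By symmetry assume that the first term is the smaller. With (14), the sum of payoffs at $(s^2,s)$ is at most $\frac32a+\frac72\sigma+2\eta$. Since $\frac72\sigma<3$, the theorem follows. ∎

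## 5 Conclusion

Two selfish links can come within four bits of the sum capacity without payments or enforcement, even though each must rely on the other's word about the interference it causes. The codes themselves supply the incentives. What must be prevented is the overstatement of direct gains; without this, ex post equilibria lose a constant fraction of capacity on some channels.

We have not optimized the constant four, and we have treated announcements as free and real-valued. The best fraction attainable without Assumption 1 remains open, as does the case of more than two users.

## Appendix: Proof of Lemma 2

Put $\mu=2^{-2\delta}$. If $D_i\ge1$, replace $(C_i,D_i)$ by $(1,1)$. This leaves $\Phi_i(x,J)=x+J$ unchanged and makes (5) an equality for user $i$. Each pair is now either $(1,1)$ or satisfies $D_i<1<C_i$.

Let $c_i=\frac12\log C_i$. For a block length $\ell$, set
$$
X_i=\sqrt{1-q_i}\,U_i(W_i)+\sqrt{q_i}\,G_i .
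$$
Here $U_i$ is a codebook of $2^{\lfloor\ell c_i\rfloor}$ words with average power at most 1, $W_i$ is a uniform index, and $G_i$ is white standard Gaussian.

**Step 1: An upper bound for all codebooks.** Let $X'$ be any signal independent of $X_j$, and let $Y=\sqrt SX'+\sqrt JX_j+Z$. The average variance of $Y$ is at most $1+S+J$. Given the indices $W_j$, whose entropy is at most $c_j$ per symbol, it is at most $1+S+q_jJ$. The Gaussian maximum entropy bound therefore gives
$$
\mathcal E(Y)\le\Phi_j(1+S,J)\qquad\text{for all }S,J\ge0. \tag{15}
$$

**Step 2: Random codebooks.** This is a standard calculation; compare [13]. Draw all codebook entries independently from $\mathcal N(0,1-\varepsilon)$. Fix $p_1,p_2\ge0$ and $v>0$, and put
$$
V=\sqrt{p_1}\,U_1(W_1)+\sqrt{p_2}\,U_2(W_2)+\sqrt v\,Z,
$$
$$
M=\min\{v+p_1+p_2,\ C_1(v+p_2),\ C_2(v+p_1),\ C_1C_2v\}.
$$
We claim that for all sufficiently small $\varepsilon>0$, with probability tending to one as $\ell\to\infty$, the realized codebooks satisfy
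$$
\mathcal E(V)\ge\mu M. \tag{16}
$$

Let $\psi(p)=\frac12\log(1+p/v)$. Maximize $x_1+x_2$ subject to
$$
0\le x_k\le\min\{c_k,\psi(p_k)\},\qquad x_1+x_2\le\psi(p_1+p_2).
$$
Since $\psi(p_1)+\psi(p_2)\ge\psi(p_1+p_2)$, the maximum is $\frac12\log(M/v)$. Multiply a maximizer by a factor slightly below one, losing less than $\delta$ in the sum. For small $\varepsilon$, the resulting rates $(x_1,x_2)$ are achievable by Gaussian codebooks on the multiple access channel with powers $(1-\varepsilon)p_k$ and noise variance $v$ [14].

Split $W_k=(W_k',W_k'')$, where $W_k'$ has $\lfloor\ell x_k\rfloor$ bits. For each value of $W''=(W_1'',W_2'')$, the subcodebooks are independent Gaussian codebooks. Hence the expected error in decoding $(W_1',W_2')$ from $(V,W'')$ tends to zero. By the inequalities of Markov and Fano, with probability tending to one,
$$
I(W_1,W_2;V)\ge I(W_1',W_2';V\mid W'')\ge\ell(x_1+x_2)-o(\ell).
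$$
Since $\mathcal E(V)=v\,2^{2I(W_1,W_2;V)/\ell}$, the claim follows.

**Step 3: Choice of codebooks.** We apply (16) at most four times. First apply it to each $Y_i$, with
$$
p_i=(1-q_i)S_i,\qquad p_j=(1-q_j)J_i,\qquad v=1+q_iS_i+q_jJ_i .
$$
Then $M=\min\{\Phi_j(N_i,J_i),\ C_i\Phi_j(1+q_iS_i,J_i)\}$, so (5) gives
$$
\mathcal E(Y_i)\ge\mu\,\Phi_j(N_i,J_i). \tag{17}
$$

Next, for each $j$ with $D_j<1$, write $V_J=\sqrt JX_j+Z$. Let $J^*=(C_j-1)/(1-D_j)>0$, so that $1+J^*=C_j(1+q_jJ^*)$. Applying (16) with $p_i=0$, $p_j=(1-q_j)J^*$ and $v=1+q_jJ^*$ gives
$$
\mathcal E(V_{J^*})\ge\mu(1+J^*)=\mu\,C_j(1+q_jJ^*). \tag{18}
$$
The power constraints also hold with probability tending to one. Fix $\ell$ and codebooks for which all of these statements hold.

**Step 4: All cross gains at once.** We show that these fixed codebooks satisfy
$$
\mathcal E(\sqrt JX_j+Z)\ge\mu\,\Phi_j(1,J)\qquad\text{for every }J\ge0. \tag{19}
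$$
This is clear for the pair $(1,1)$, since $X_j$ is then white Gaussian. Assume $D_j<1$.

The channel from $W_j$ to $V_J$ is Gaussian, and its signal-to-noise ratio $(1-q_j)J/(1+q_jJ)$ increases with $J$. So $I(W_j;V_J)$ is nondecreasing in $J$. For $J\ge J^*$, (18) therefore gives
$$
\mathcal E(V_J)=(1+q_jJ)\,2^{2I(W_j;V_J)/\ell}\ge\mu\,(C_j+D_jJ).
$$

For $J<J^*$, put $\alpha=J/J^*$. Then $V_J$ has the distribution of $\sqrt\alpha\,V_{J^*}+\sqrt{1-\alpha}\,Z'$, with $Z'$ independent white standard Gaussian noise. The entropy power inequality [14] and (18) give
$$
\mathcal E(V_J)\ge\alpha\mu(1+J^*)+1-\alpha\ge\mu(1+J).
$$
This proves (19).

Part (a) of the lemma now follows from (1), (15) and (19). Part (b) follows from (1), (17), and (15) with $S=0$. ∎
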